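# What the Final Model Reveals in Secure Collaborative Learning: Logarithmic Leakage over a Finite Field, Total Leakage over the Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure training frameworks such as PICO promise that a coalition learns nothing except the final model. We ask how much that is. PICO runs $J$ rounds of polynomial gradient descent in a prime field, starting from a secret, uniformly random model. We show that for a nonlinear sigmoid approximation, generic data and a growing field, the final model carries at most $\ln(J+1)$ nats about the data, regardless of the number $d$ of features. The sharp value is $\ln J+1-\gamma-\ln 2+o(1)$, where $\gamma$ is Euler's constant. The same model admits a membership test with no false negatives and false positive rate about $2/J$. If the arithmetic is instead exact, and the secret initial model is a high-precision fixed-point vector, two rounds suffice for the output to determine the entire update map. For a cubic approximation, it then determines up to $d^3/24$ samples, each up to sign. Both extremes follow from an extension of Odoni's theorem on iterated polynomials to gradient descent maps in every dimension.

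## 1 INTRODUCTION

Information-theoretic collaborative learning protects the transcript of training. In PICO (Lu et al., 2023), as in COPML (So et al., 2020), the messages seen by a coalition are independent of the honest data *conditioned on the final model*. The strength of this guarantee depends on what the conditioning gives away.

**A secret starting point.** In PICO, nobody knows the initial model. The clients generate it jointly, and the privacy analysis takes it to be uniform on $\mathbb F_q^d$ (Lu et al., 2023, Eq. (17) and Appendix D). The output is therefore the image of a hidden random point under an iterated polynomial map whose coefficients are the data.

**Two readings.** The same analysis treats all updates as integer operations in a sufficiently large field. These assumptions cannot both hold, because arithmetic on a uniform field element wraps around however large the field is. One can keep the uniform initial model, or keep the integer arithmetic and draw the initial model from a smaller range. We analyze both, and find opposite answers.

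**Contributions.**

- For the uniform initial model, we determine the leakage in the large-field limit. It is logarithmic in $J$, and below six bits when $J=50$.
- We show that this nearly uninformative model still reveals membership.
- For uniformly random features, we prove the logarithmic bound in a fixed field, for all $J\le d/24$.
- For integer arithmetic, we show that the $d$ final weights identify order $d^r$ samples, where $r$ is the degree of the approximation. Neither convergence nor knowledge of the initial model is needed.
- We prove that the iterates of a generic gradient descent map have the largest possible monodromy group, using only $(r+1)(d+1)$ samples.

## 2 RELATED WORK

**Data Reconstruction.** Feigenbaum et al. (2006) observed that the output of a secure approximation algorithm can reveal more than the quantity it approximates. Haim et al. (2022) and Shen et al. (2026) recover samples from the stationarity conditions of a trained network. Iurada et al. (2025) study reconstruction when the number of parameters exceeds the size of the dataset. Wang et al. (2023) and Li et al. (2024) recover samples from gradients, using tensor decomposition and lattices, respectively. Our observer sees only $d$ weights, obtained from an unknown starting point and possibly far from stationary.

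**Iterated Maps over Finite Fields.** The $J$-th iterate of a truly random function has image density about $2/J$ (Flajolet and Odlyzko, 1990), and its entropy loss has been studied for stream ciphers (Röck, 2008). Odoni (1985) proved that the iterates of a generic polynomial in one variable have iterated wreath products as Galois groups. Juul et al. (2016) and Heath-Brown (2017) obtained random-function statistics for univariate maps, and Bach (1991) estimated collision probabilities for quadratic maps. These estimates concern fields that are at least exponentially large in $J$.

We take from this literature the use of transpositions to identify the Galois group, and the passage to finite fields by Chebotarev's theorem. The link with branching processes is also known (Odoni, 1985; Abért and Virág, 2005). Fakhruddin (2014) uses monodromy for generic endomorphisms of projective space. Gradient descent maps form a much smaller family, since their Jacobians are symmetric and their coefficients are moments of the data. To our knowledge, their iterated monodromy has not been determined before.

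## 3 PROBLEM FORMULATION

**Polynomial training.** A dataset $\mathcal D=(\mathbf X,\mathbf y)$ consists of $n$ quantized samples $x_s\in\mathbb Z^d$ with labels $y_s\in\{0,1\}$. With the sigmoid replaced by $\hat g(z)=\sum_{i=0}^r\theta_iz^i$, one round applies the *update map*

$$F_{\mathcal D}(w)=w-\mu\sum_{s=1}^n x_s\big(\hat g(\langle x_s,w\rangle)-y_s\big).\tag{1}$$

The public constants $\mu\ne0$ and $\theta_i$ are rational and absorb the quantization scale. We assume

$$r\ge3,\qquad \theta_1\theta_r\neq0,\qquad\theta_{r-1}=0,\qquad\theta_0\notin\{0,1\}.\tag{2}$$

This covers the usual nonlinear fits on a symmetric interval, which equal $1/2$ plus an odd polynomial. The final model is $w^{(J)}=F_{\mathcal D}^J(w^{(0)})$, where $F^J$ is the $J$-th iterate and $w^{(0)}$ is independent of $\mathcal D$.

**Arithmetic.** In the *field setting*, (1) is reduced modulo a prime $q$, and $w^{(0)}$ is uniform on $\mathbb F_q^d$. In the *integer setting*, (1) is evaluated exactly, and $w^{(0)}$ is uniform on $2^{-\ell}\mathbb Z^d\cap[-1,1)^d$. Clearing denominators only multiplies the output by a public nonzero constant, so we omit this step. Neither setting includes the truncation used in the experiments of Lu et al. (2023).

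**Threat model.** The observer sees $w^{(J)}$ and has unlimited computing power. By the chain rule, PICO's guarantee bounds what a coalition learns by the mutual information between $\mathcal D$ and $w^{(J)}$, given the coalition's own data. A bound on $I(\mathcal D;w^{(J)})$ for every prior also covers this conditioning.

**Generic data.** A statement holds for *generic* data if it holds for all labels whenever $\Delta(\mathbf X)\ne0$, for some nonzero integer polynomial $\Delta$ depending only on $n,d,J,\mu,\hat g$. Generic pairs of datasets are defined likewise. By the Schwartz–Zippel lemma, independent features that are uniform on $B$ levels are generic with probability $1-O(1/B)$.

**Limitations of the available bounds.** The size of the output gives $I(\mathcal D;w^{(J)})\le d\ln q$. For generic data and large $q$, Bézout's theorem improves this to $Jd\ln r$.

**Main problem.**

- *How much does the final model reveal about the data when the initial model is secret and random?*

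## 4 THE PREIMAGE TREE FRAMEWORK

Our analysis has four components.

**1. Counting Preimages.** In the field setting, let $Z_{\mathcal D}(w)$ be the number of initial models that lead to $w$. The output has law $P_{\mathcal D}(w)=q^{-d}Z_{\mathcal D}(w)$. Let $U$ be the uniform law and $\bar P=\mathbb E P_{\mathcal D}$. Then

$$I(\mathcal D;w^{(J)})=\mathbb E\,\mathrm{KL}(P_{\mathcal D}\|U)-\mathrm{KL}(\bar P\|U),\qquad \mathrm{KL}(P_{\mathcal D}\|U)=\mathbb E_{w\sim U}[Z_{\mathcal D}\ln Z_{\mathcal D}].\tag{3}$$

**2. The Tree.** Call a polynomial map $F$ of degree $r$ *regular* if its degree-$r$ part vanishes only at the origin, over the algebraic closure. Such a map is finite, and every point has $R=r^d$ preimages counted with multiplicity.

If $w\in\mathbb C^d$ is outside the branch locus of $F^J$, that is, its set of critical values, then the sets $F^{-k}(w)$ for $0\le k\le J$ form a complete $R$-ary tree. Moving $w$ along loops permutes this tree. The resulting *monodromy group* $\Gamma_J(F)$ is a subgroup of the group $W_J$ of all automorphisms of the rooted tree. We will show that the two groups are equal.

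**3. The Branching Process.** Modulo $q$, the number $Z_{\mathcal D}(w)$ counts the leaves fixed by Frobenius. The vertices fixed by a uniform element of $W_J$ form a Galton–Watson process. Each individual has as many children as a uniform permutation of $R$ points has fixed points, a number with mean and variance one. Let $Z_J$ be the size of generation $J$, and define

$$\Lambda_J=\mathbb E[Z_J\ln Z_J],\qquad p_J=\Pr[Z_J>0].$$

**4. From One Prime to Many.** In the field setting, a wrong candidate dataset is rejected if the output has no preimage under its training map. An exact output can be reduced modulo many primes, and each prime provides another such test.

## 5 THEORETICAL ANALYSIS

We assume $n\ge(r+1)(d+1)$ except in Theorem 3, and begin with the field setting.

**Theorem 1.** *(Logarithmic leakage) For generic $\mathcal D$, $\mathrm{KL}(P_{\mathcal D}\|U)\to\Lambda_J$ as $q\to\infty$. Hence every finitely supported prior on generic datasets satisfies*

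$$\limsup_{q\to\infty}I(\mathcal D;w^{(J)})\le\Lambda_J\le\ln(J+1).$$

*The bound $\Lambda_J$ is sharp. For fixed labels, and $\mathbf X$ uniform on the generic matrices in $\{1,\dots,B\}^{n\times d}$,*

$$\liminf_{q\to\infty}I(\mathcal D;w^{(J)})\ge\Lambda_J-O(1/B)\quad\text{as }B\to\infty.$$

*For fixed $r$ and $d$, $\Lambda_J=\ln J+1-\gamma-\ln2+o(1)$ as $J\to\infty$.*

*Proof.* See Appendix C. □

Thus a uniform initial model prevents almost all learning. It does not protect individual records.

**Theorem 2.** *(Membership) Let $\mathcal D'$ be $\mathcal D$ with one added sample, and let the $n+1$ samples be generic. Consider the test that accepts when $w^{(J)}\in F_{\mathcal D'}^J(\mathbb F_q^d)$. It always accepts a model trained on $\mathcal D'$. As $q\to\infty$, it accepts a model trained on $\mathcal D$ with probability tending to $p_J$, where $p_J\sim2/J$.*

*Proof.* See Appendix C. □

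In particular, if $\delta<1-p_J$ and $q$ is large, the output is not $(\varepsilon,\delta)$-differentially private for any finite $\varepsilon$. The next bound involves no limit in $q$.

**Theorem 3.** *(Fixed field) Let $q>\max(d,r^4)$ be a prime modulo which $\mu$, $\theta_0-1$ and all nonzero $\theta_i$ are units. Let $J\le d/24$. Suppose that $10dJ$ of the samples are uniform on $\mathbb F_q^d$, independently of each other and of all remaining data. Then*

$$I(\mathcal D;w^{(J)})\le\ln(J+1)+2q^{-d/2}(4+d\ln q).$$

*Proof.* See Appendix D. □

We now turn to the integer setting. The output depends on the data only through $F_{\mathcal D}$, so revealing this map is the most it can do.

**Theorem 4.** *(Total leakage) Let $J\ge2$, and fix any finite set of generic datasets. There is a decoder that recovers $F_{\mathcal D}$ from $w^{(J)}$ alone, for every $\mathcal D$ in the set, with probability tending to one as $\ell\to\infty$. If also $d\ge5$ and*

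$$n<\frac1d\binom{d+r}{r+1},$$

*then it recovers every sample, up to order and sign.*

*Proof.* See Appendix E. □

Theorems 1, 2 and 4 rest on the following result.

**Theorem 5.** *(Monodromy)*

*(a) For generic $\mathcal D$, the map $F_{\mathcal D}$ is regular and $\Gamma_J(F_{\mathcal D})=W_J$.*

*(b) Let $\mathcal D'$ be either a second dataset with the same labels, or $\mathcal D$ with one added sample. For a generic such pair, the $F_{\mathcal D'}$-preimage tree of $F^J_{\mathcal D}(x)$ has monodromy group $W_J$ as $x$ varies.*

*Proof.* See Appendix B. □

**Remark 1.** *For $r=1$, the update map is affine and generically invertible. In the field setting its output is then exactly uniform, and the leakage is zero.*

## 6 CONCLUSION

The final model on which PICO's guarantee is conditioned carries about $\ln J$ nats under one reading of the protocol, and all available information under the other. Theorems 1, 2 and 4 are limits for which we give no effective rates, and we make no efficiency claim for their tests and decoders. Truncated training and low-precision initial models remain open.

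## SUPPLEMENTARY MATERIAL

## A PRELIMINARIES

Let $\mathcal F$ be the vector space of gradient maps whose homogeneous parts occur only in the degrees $i$ with $\theta_i\ne0$. By (2), these degrees include $0$, $1$ and $r$, and every $F_{\mathcal D}$ lies in $\mathcal F$. We use five standard facts.

**(F1) Stability.** Suppose that finitely many loops avoid the branch locus of $F^J$, where $F$ is regular. For all nearby maps in $\mathcal F$, they still avoid the branch locus and induce the same permutations. This follows from the implicit function theorem and compactness, since the number of preimages is constant.

**(F2) Constructibility.** In a family of varieties over $\mathbb Q$, the parameters with geometrically irreducible fiber form a constructible set (Grothendieck, 1966, 9.7.7). If the parameter space is affine space and this set contains a nonempty Euclidean open set of complex points, then it contains the complement of a hypersurface defined over $\mathbb Q$.

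**(F3) Chebotarev's theorem.** Let $V\to V_0$ be a finite étale Galois cover over $\mathbb Q$ with group $G$, where $V_0\subseteq\mathbb A^d$ is open and $V$ is geometrically irreducible. As $q\to\infty$, the Frobenius class at a uniform point of $V_0(\mathbb F_q)$ converges in law to the class of a uniform element of $G$ (Katz and Sarnak, 1999, §9.7). Without geometric irreducibility, the same holds for the geometric monodromy group, along the primes that split completely in the field of constants.

**(F4) Critical branching.** For a Galton–Watson process with offspring mean and variance one, $Jp_J\to2$. Conditioned on being positive, $Z_J/J$ converges in law to an exponential variable of mean $1/2$ (Kesten et al., 1966).

**(F5) Weil's bound.** If $h\in\mathbb F_q[z]$ has degree $1\le k<q$ and $\chi$ is a nontrivial additive character, then $|\sum_z\chi(h(z))|\le(k-1)\sqrt q$ (Lidl and Niederreiter, 1997, Theorem 5.38).

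We apply (F2) and (F3) to the variety of pairs consisting of a base point and a labeling of its preimage tree by the standard $R$-ary tree. This is a $W_J$-cover of the set of unbranched base points. It is geometrically irreducible exactly when the monodromy group is $W_J$.

## B MONODROMY

We start from a map that acts on each coordinate separately. Many of its sheets branch over the same hyperplane. A rank-one coupling will separate their branch points.

Let $f(z)=z^r-rz+b$ and $F_0(w)=(f(w_1),\dots,f(w_d))$. This is a regular element of $\mathcal F$. The critical points of $f$ are the $(r-1)$-th roots of unity, and they are simple. For a critical point $c$ and $1\le k\le J$, put

$$m_i=(f^{k-1-i})'\big(f^{i+1}(c)\big)\quad(0\le i<k),\qquad S(z)=\sum_{i<k}m_if^i(z).$$

**Lemma 1.** *For sufficiently large $b$:*

*(i) The values $f^k(c)$, for $0\le k\le J$ and $c$ critical, are distinct.*

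*(ii) Each $m_i$ is nonzero, and so is $\sum_im_i$.*

*(iii) $S$ is injective on $f^{-k}(v)$ for all sufficiently large $|v|$.*

*Proof.* As $b\to\infty$, we have $f^k(c)=b^{r^{k-1}}(1+o(1))$ for $k\ge1$, so values with different $k$ differ. The values $f(c)=b-(r-1)c$ are distinct. If $z\ne z'$ are large and $z/z'\to1$, then

$$f(z)-f(z')=(z-z')\,rz^{r-1}(1+o(1))\ne0.$$

Induction on $k$ gives (i).

We have $m_{k-1}=1$ and $m_i/m_{i+1}=f'(f^{i+1}(c))\to\infty$. Thus $m_0$ dominates the sum, which gives (ii).

For (iii), fix $b$ and let $|v|\to\infty$. On $f^{-k}(v)$, the size of $f^i(z)$ has order $|v|^{r^{i-k}}$. For $z\ne z'$ in this fiber, let $i<k$ be the largest index with $f^i(z)\neq f^i(z')$. These two numbers are distinct preimages of one large number, so their ratio approaches a nontrivial $r$-th root of unity. Their difference therefore has order $|v|^{r^{i-k}}$. In $S(z)-S(z')$, the later terms cancel and the earlier terms have smaller order. □

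Fix such a $b$. By (i), the only multiple point of $f^k$ above $f^k(c)$ is $c$, and it is double.

Choose $v_2,\dots,v_d$ large enough for (iii), and not critical values of $f^J$. Let $L=\{(\tau,v_2,\dots,v_d):\tau\in\mathbb C\}$. The multiple points of $F_0^k$ above the point $\tau=f^k(c)$ of $L$ are

$$P=(c,z_2,\dots,z_d),\qquad f^k(z_j)=v_j.$$

**Lemma 2.** *Let $F_\delta=F_0+\delta E+O(\delta^2)$ be a polynomial family in $\mathcal F$. For small $\delta$, the branch points of $F_\delta^k$ in a small fixed disc of $L$ around $f^k(c)$ are*

$$\tau_P(\delta)=f^k(c)+\delta\sum_{i<k}m_iE_1\big(F_0^i(P)\big)+O(\delta^2),\tag{4}$$

*where $E_1$ is the first coordinate of $E$. The two sheets near $P$ form a double cover of the disc, branched only at $\tau_P(\delta)$.*

*Proof.* The simple sheets remain unbranched. Near $P$, the implicit function theorem solves the equations $(F_\delta^k)_j=v_j$, $j\ge2$, for the last $d-1$ coordinates in terms of $\delta$ and the first coordinate $z$. Let $\psi(z,\delta)$ be the value of $(F_\delta^k)_1$ on this curve.

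The function $\psi(z,0)=f^k(z)$ has a nondegenerate critical point at $c$. This point persists, and its critical value has derivative $\partial_\delta\psi(c,0)$ at $\delta=0$. Since $(F_0^k)_1$ depends only on the first coordinate, the derivative equals $\partial_\delta(F_\delta^k)_1(P)$ at $\delta=0$. The chain rule gives (4). □

**Lemma 3.** *Fix $u\in\mathbb C^d$ and any $r+1$ labels. Let $h$ be a linear combination of $1,z,z^r$. The contribution to (1) of $r+1$ complex samples parallel to $u$ can approximate $w\mapsto u\,h(\langle u,w\rangle)$ arbitrarily well.*

*Proof.* Take $x_s=t_su$. The coefficient of degree $0$ is $-\mu\sum_s(\theta_0-y_s)t_s$, and that of degree $i\ge1$ is $-\mu\theta_i\sum_st_s^{i+1}$. Consider

$$t\longmapsto\Big(\sum_s(\theta_0-y_s)t_s,\ \sum_st_s^2,\ \dots,\ \sum_st_s^{r+1}\Big).$$

At a point with $t_1=0$ and distinct coordinates, its Jacobian determinant is a nonzero multiple of a Vandermonde determinant. A dominant polynomial map over $\mathbb C$ has dense image. □

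**Proof of Theorem 5(a).** Take $F_\delta(w)=F_0(w)+\delta u\langle u,w\rangle$.

*Step 1: a transposition at every level.* The coefficient of $\delta$ in (4) is

$$u_1\Big(u_1S(c)+\sum_{j\ge2}u_jS(z_j)\Big).$$

By Lemma 1(iii), these numbers are distinct for distinct $P$ when $u$ avoids finitely many hyperplanes. Choose $u$ with nonzero coordinates so that this holds for every $k\le J$, and with every coordinate in the role of the first. For small $\delta\ne0$, the points $\tau_P(\delta)$ are distinct. A loop around one of them gives a transposition of leaves in $\Gamma_k(F_\delta)$.

*Step 2: the first level.* The monodromy group of $f$ is transitive and generated by transpositions, so it is the symmetric group $S_r$. By (F1), $\Gamma_1(F_\delta)$ contains $S_r^d$, acting coordinatewise on $\{1,\dots,r\}^d$.

For each $j$, Step 1 gives a transposition of two points whose labels differ only in coordinate $j$. Transport to a common base point along a fixed path preserves this property, because for small $\delta$ it agrees with transport for $F_0$. Conjugating by $S_r^d$ gives the transpositions along all edges of the connected Hamming graph. Hence $\Gamma_1(F_\delta)=S_R$.

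*Step 3: induction.* Suppose $\Gamma_{k-1}=W_{k-1}$. The restriction $\Gamma_k\to\Gamma_{k-1}$ is onto. A tree automorphism that transposes two leaves must exchange two children of one vertex $v$.

Loops that fix $v$ lift to all loops based at $v$ in a dense Zariski open subset of $\mathbb C^d$. They therefore act on the children of $v$ as $\Gamma_1=S_R$. Since $\Gamma_k$ is also transitive on level $k-1$, conjugation gives every transposition of sibling leaves. These generate the kernel of $W_k\to W_{k-1}$, so $\Gamma_k=W_k$.

*Step 4: generic datasets.* Apply Lemma 3 in the $d$ coordinate directions and in direction $u$, and set any remaining samples to zero. This shows that $F_\delta$ is a limit of maps $F_{\mathcal D}$. By (F1), a nonempty Euclidean open set of complex matrices $\mathbf X$ gives regular maps with monodromy $W_J$. Apply (F2), and multiply the resulting polynomials over the finitely many label vectors. □

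**Proof of Theorem 5(b).** Now let $F_\delta$ be $F_0$ plus the contribution of the single sample $\delta(1,\dots,1)$ with label $y$. Then $E$ is constant, with every coordinate equal to $-\mu(\theta_0-y)\ne0$. By Lemma 1(ii) and (4), $\tau_P(\delta)\ne f^k(c)$ for small $\delta\neq0$.

The branch locus of $F_\delta^J$ is the union over $1\le l\le J$ of the images under $F_\delta^l$ of the critical set of $F_\delta$. We have just shown that the image with $l=k$ misses the point $(f^k(c),v_2,\dots,v_d)$. The other images miss it at $\delta=0$ by Lemma 1(i), and hence for small $\delta$ by properness. The branch locus of $F_0^J$ consists of the hyperplanes $w_j=f^k(c)$. So the two branch loci have no common component.

The fundamental group of the complement of their union is generated by meridians, that is, loops that circle a single component. Meridians of the second locus act trivially on the $F_0$-tree. Meridians of the first locus therefore generate a transitive action on its leaves, and they act trivially on the $F_\delta$-tree. Finitely many loops witness this, so by (F1) the same holds for all nearby pairs $(F,F')$.

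For such a pair, any loop can be corrected to fix a chosen $F$-leaf without changing its action on the $F'$-tree. Pulling back the $F'$-tree along $F^J$ thus preserves its monodromy group.

By Lemma 3, $(F_0,F_\delta)$ is a limit of pairs $(F_{\mathcal D},F_{\mathcal D'})$ of either kind. For datasets of equal size, use a spare row that is zero in $\mathcal D$. Together with part (a), this gives a nonempty Euclidean open set of pairs with the claimed property, and (F2) finishes the proof. □

## C LEAKAGE OVER A LARGE FIELD

For large $q$, a generic $F_{\mathcal D}$ is regular modulo $q$, so $Z_{\mathcal D}\le R^J$. Its branch locus contains $O(q^{d-1})$ points. Theorem 5 and (F3) now give, for uniform $w$ and $x$ and a generic pair of datasets,

$$Z_{\mathcal D}(w)\Rightarrow Z_J,\qquad Z_{\mathcal D'}\big(F_{\mathcal D}^J(x)\big)\Rightarrow Z_J.\tag{5}$$

The second limit and (F4) prove Theorem 2.

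**Upper bound.** The first limit and (3) give $\mathrm{KL}(P_{\mathcal D}\|U)\to\Lambda_J$. We have $\mathbb EZ_J=1$ and $\mathbb EZ_J^2=J+1$. Jensen's inequality for the law weighted by $Z_J$ gives $\Lambda_J\le\ln\mathbb EZ_J^2=\ln(J+1)$.

**Lower bound.** Let $\mathcal D,\mathcal D'$ be independent draws from the prior. Jensen's inequality gives

$$\mathrm{KL}(\bar P\|U)\le\ln\mathbb E_{\mathcal D,\mathcal D'}\,\mathbb E_w\big[Z_{\mathcal D}(w)Z_{\mathcal D'}(w)\big].$$

The inner expectation equals $\mathbb E_xZ_{\mathcal D'}(F^J_{\mathcal D}(x))$, which tends to one for a generic pair by (5). For any other pair in the support, its upper limit is at most $J+1$ by Cauchy–Schwarz. Such pairs have probability $O(1/B)$, so (3) gives the lower bound.

**The constant.** Since $\mathbb EZ_J=1$,

$$\Lambda_J-\ln J=Jp_J\,\mathbb E\Big[\frac{Z_J}J\ln\frac{Z_J}J\ \Big|\ Z_J>0\Big].$$

The conditional second moment of $Z_J/J$ is $(J+1)/(J^2p_J)$, which is bounded. The integrand is therefore uniformly integrable. By (F4), the right side tends to

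$$\int_0^\infty t\ln(t/2)\,e^{-t}\,dt=1-\gamma-\ln2.$$

This completes the proof of Theorem 1. □

## D LEAKAGE OVER A FIXED FIELD

Here $\mathcal F$ is taken over $\mathbb F_q$, and $\epsilon=2q^{-d/2}$. A *copy at $w$* of a rooted tree assigns distinct points of $\mathbb F_q^d$ to its vertices, with $w$ at the root, so that $F_{\mathcal D}$ sends each other vertex to its parent.

**Lemma 4.** *For every $w$ and every rooted tree with $t\le2J$ edges, the expected number of copies at $w$ lies in $[1-\epsilon,1+\epsilon]$.*

*Proof.* **Reduction to a uniform map.** Let $\lambda$ be a nonzero linear functional on $\mathcal F$. Since $q>r+1$, the maps $x\langle x,\cdot\rangle^i$ span the homogeneous gradient maps of degree $i\le r$. Hence $\lambda\big(x(\hat g(\langle x,\cdot\rangle)-y)\big)$ is a nonconstant polynomial in $x$ of degree at most $r+1$.

Apply (F5) along the lines in a direction where its top-degree part is nonzero. Each uniform sample then contributes a character average of modulus at most $r/\sqrt q\le q^{-1/4}$. So every nontrivial Fourier coefficient of the law of $F_{\mathcal D}$ has modulus at most $q^{-5dJ/2}$.

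The indicator that a given assignment is a copy is an average of characters with unimodular coefficients. There are at most $q^{dt}$ assignments. Replacing $F_{\mathcal D}$ by a uniform element of $\mathcal F$ thus changes the expected count by at most $q^{dt-5dJ/2}\le q^{-d/2}$.

**The rank of an assignment.** Put $\nu(a)=(1,a,a^{\otimes r})$. Suppose that the $t$ non-root points span a space of dimension $\rho$, and that their images under $\nu$ span a space of dimension $\rho+e$. We claim that evaluation of $\mathcal F$ at these points has rank at least

$$\rho^2+(d-\rho)(\rho+e)=d\rho+(d-\rho)e.\tag{6}$$

Viewing gradients as differentials makes the rank independent of coordinates. Choose coordinates $(a,z)$ in which the span is $\{z=0\}$ and $\rho$ of the points are the standard basis vectors $\mathbf e_i$. At $(a,0)$, the potential $\Phi(a)+\sum_jz_jQ_j(a)$ has gradient $(\nabla\Phi(a),Q(a))$.

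The monomials $a_i^ra_l$ in $\Phi$ prescribe $\nabla\Phi$ freely at the basis points, contributing $\rho^2$. Each of the $d-\rho$ polynomials $Q_j$, with terms of degrees $0,1,r$, contributes $\rho+e$. This proves (6).

**Independent assignments.** If $\rho=t$, the assignment is a copy with probability exactly $q^{-dt}$. At least a fraction $1-2q^{t-d}$ of all $t$-tuples are independent and avoid $w$. Their total contribution lies in $[1-q^{-d/2},1]$.

**Dependent assignments.** First, $e\ge1$. Indeed, if $\nu(a)$ is a combination of the $\nu(\mathbf e_i)$, then its degree-$r$ part shows that $a$ has at most one nonzero coordinate. Its other parts show that the coordinates sum to one. So $a$ is a basis point, whereas the assigned points are distinct.

Mark $\rho$ vertices that give a basis, and $e$ more that complete a basis after applying $\nu$. There are at most $3^t\le q^t$ markings. For each, the marked points can be chosen in at most $q^{d\rho+\rho e}$ ways.

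For an unmarked point $a$, expand $\nu(a)$ in this basis. The coefficients of the $e$ extra points determine all products $a_i^{r-1}a_l$ with $i\ne l$. If $a$ has at least two nonzero coordinates, these products and its first nonzero coordinate determine it. So each unmarked point has at most $q^{e+1}+\rho q+1\le q^{e+2}$ possible values.

By (6), each marking contributes at most

$$q^{\,d\rho+\rho e+t(e+2)-d\rho-(d-\rho)e}\le q^{(5t-d)e}\le q^{5t-d}.$$

The total is at most $q^{6t-d}\le q^{-d/2}$. Combining the three estimates proves the lemma. □

**Proof of Theorem 3.** Let $w$ be uniform and $Z=Z_{\mathcal D}(w)$. Let $Y\le Z$ count the points whose trajectory first reaches $w$ at time $J$.

Such points correspond to copies of a path with $J$ edges. Ordered pairs of distinct such points correspond to copies of one of $J$ trees, according to when the two trajectories merge. Each of these trees has at most $2J$ edges. By Lemma 4,

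$$1-\epsilon\le\mathbb EY\le\mathbb EZ=1,\qquad\mathbb EY^2\le(J+1)(1+\epsilon).$$

Jensen's inequality gives

$$\mathbb E[Y\ln Y]\le\mathbb EY\,\ln\frac{\mathbb EY^2}{\mathbb EY}\le\ln(J+1)+3\epsilon.$$

By convexity, $Z\ln Z-Y\ln Y\le(Z-Y)(1+d\ln q)$. The theorem follows from (3). □

## E LEAKAGE OVER THE INTEGERS

We add two conditions to the definition of generic data:

- $F_{\mathcal D}(0)\ne0$.
- The only matrices $A$ for which $dF_{\mathcal D}(w)A$ is symmetric for all $w$ are scalar. Here $dF$ is the Jacobian.

The first is generic by (2). The second is a maximal-rank condition on a linear system, so by Lemma 3 it suffices to check it for $F_0+\delta uu^{\mathsf T}$. That map has Jacobian $\operatorname{diag}(f'(w_j))+\delta uu^{\mathsf T}$. Varying one $w_j$ at a time forces $A$ to be diagonal. Symmetry of $uu^{\mathsf T}A$ then forces it to be scalar, since no coordinate of $u$ vanishes.

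**Lemma 5.** *Let $F,F'$ be the update maps of two generic datasets, and let $J\ge2$. If $F^J=F'^J\circ h$ for a rational map $h$ over $\mathbb C$, then $F=F'$.*

*Proof.* Since $F'^J$ is finite, the coordinates of $h$ are integral over the polynomial ring, and hence are polynomials. Regularity gives $\deg(F'^J\circ h)=r^J\deg h$, so $h$ is affine. It is dominant, and therefore invertible. It induces a bijection between the leaves of the two preimage trees that commutes with monodromy.

The only $W_J$-invariant partitions of the leaves are the partitions by ancestor at a fixed level. To see this, suppose that a block contains two leaves. Applying the stabilizer of each in turn shows that the block contains every leaf below their lowest common ancestor. Hence $h$ respects these partitions.

For $k=1,2$, the map $F'^{J-k}\circ h$ is thus constant on the generic fibers of $F^{J-k}$. It equals $h_k\circ F^{J-k}$ for some rational map $h_k$. Then $F^k=F'^k\circ h_k$, so $h_k$ is affine and invertible as before. The definitions of $h_1$ and $h_2$ give

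$$F=F'\circ h_1,\qquad h_1\circ F=F'\circ h_2.\tag{7}$$

The Jacobian of $F$ is symmetric, so the second generic condition for $F'$ gives $h_1(w)=a_1w+t_1$ with $a_1$ scalar. Then $h_1\circ F$ also has symmetric Jacobian, and $h_2(w)=a_2w+t_2$ with $a_2$ scalar.

By (2), the left sides of (7) have no terms of degree $r-1$. Let $G$ be the degree-$r$ part of $F'$. The terms of degree $r-1$ on the right sides are $a_k^{r-1}dG(w)t_k$, so these vanish identically. Setting $w=t_k$ and using Euler's identity gives $G(t_k)=0$. Regularity gives $t_1=t_2=0$.

At $w=0$, (7) now reads $F(0)=F'(0)=a_1F(0)$. So $a_1=1$ and $F=F'$. □

**Proof of Theorem 4.** The decoder returns a candidate update map $F'$ with $w^{(J)}\in F'^J(\mathbb Q^d)$. The true map $F$ always qualifies. By a union bound, it suffices to show that each fixed $F'\ne F$ qualifies with probability tending to zero. We use the standard sieve for thin sets (Serre, 1992, Chapter 3).

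The variety $\{(x,x'):F^J(x)=F'^J(x')\}$ is finite and flat over the space of $x$. If $F'$ qualifies, one of its finitely many $\mathbb Q$-irreducible components $V$ has a rational point above $w^{(0)}$.

If $V$ is not geometrically irreducible, its rational points lie in the intersection of its conjugate components. They project into a proper subvariety, which contains $w^{(0)}$ with probability $O(2^{-\ell})$.

Otherwise, Lemma 5 shows that $V$ has degree at least two over the space of $x$. Its monodromy group is transitive, so it contains an element with no fixed point. By (F3), there are $\kappa>0$ and infinitely many primes $p$ for which at least a fraction $\kappa$ of $\mathbb F_p^d$ has no preimage in $V(\mathbb F_p)$.

For large $p$, the map $F'^J$ is finite over $\mathbb Z_{(p)}$. A rational point of $V$ above $w^{(0)}$ is therefore $p$-integral and reduces to a point of $V(\mathbb F_p)$. Fix $k$ such odd primes. As $\ell\to\infty$, the residues of $w^{(0)}$ modulo these primes become independent and uniform. The upper limit of the probability in question is thus at most $(1-\kappa)^k$. Since $k$ is arbitrary, the limit is zero.

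Finally, $F_{\mathcal D}$ determines the form $\sum_s\langle x_s,w\rangle^{r+1}$. Chiantini et al. (2017) prove that a general sum of $n<\binom{d+k-1}{k}/d$ powers of linear forms, of degree $k\ge3$ in $d$ variables, has a unique decomposition into $n$ such powers. The only exceptions are $(k,d,n)=(6,3,9)$, $(4,4,8)$ and $(3,6,9)$. None occurs for $k=r+1\ge4$ and $d\ge5$.

We include this uniqueness among the generic conditions. Each $x_s$ is then determined up to a root of unity, and hence, being real, up to sign. □
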